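# Input-to-State Safe Backstepping at Any Depth: Optimal Growth and Local Gain under Polynomially Bounded Unmatched Uncertainties

Claude

*Autonomous unpublished manuscript*

**Abstract—** Backstepping builds input-to-state safe control barrier functions for strict-feedback systems one layer at a time. We determine what this recursion costs and how much of the cost is avoidable. Our plants have $N$ layers, drift and disturbance terms of growth order at most $p\ge2$, and bounded input matrices with bounded, slowly varying right inverses. The constraint is a ball in the first layer, and barriers have compact superlevel sets.

On a benchmark chain in this class, the recursive barrier of Cohen, Ong, and Ames forces a controller growth exponent of at least $3^{N-1}(3p-2)-p+1$, however it is tuned. For the whole class, we construct a barrier that meets the same optimal-decay condition with exponent $2p-1$ at every depth. This exponent is optimal on the benchmark.

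For a prescribed disturbance bound, a controller of the same form has magnitude $O(R^p)$ and Lipschitz constant $O(R^{p-p^{1-N}})$ on the ball of radius $R$. Its peak input from that ball is $O(R^{p^N})$. On the benchmark, all three orders are optimal among static, locally Lipschitz controllers that make some barrier increase robustly outside a compact set.

## I. Introduction

Control barrier functions (CBFs) [2] turn a safety requirement into a pointwise constraint on the input. Input-to-state safety (ISSf) [3] adds a margin to this constraint, so that bounded disturbances cause only bounded violations. Cohen, Ong, and Ames [1] recently combined ISSf with safe backstepping [4] to treat unmatched disturbances. For two-layer strict-feedback systems they construct an optimal-decay ISSf-CBF (OD-ISSf-CBF), and they note that the step can be repeated for any number of layers. This establishes that a safe controller exists, but leaves open how large and how steep it must be.

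Recursive robust designs [5] are known to compound nonlinearities, because each virtual controller must dominate the derivative of the previous one. The closest earlier work is that of Freeman and Kokotović [6]. They showed that quadratic Lyapunov functions force rapidly growing local gains, an effect they called *hardening*, and reduced it by flattening the Lyapunov function. Related tools include state-dependent scaling [7] and backstepping with bounded controls under boundedness hypotheses [8]. Other methods avoid differentiation through filters [9] or through feedback that is singular on the boundary of a prescribed funnel [10]. Aggressive feedback is still reported in recent global designs [11]. Lower bounds on feedback size near an equilibrium appear in [12]. To our knowledge, these works do not identify the least possible growth or local gain at infinity.

In this paper, we find the worst-case values of both for strict-feedback systems of growth order $p\ge2$. We first show that the barrier of [1] at least triples the growth exponent of the controller at each layer. We then give a barrier for which the exponent does not increase at all. Our construction borrows nested saturations from Teel [13] and dead zones from [6]. Its new ingredient is a bounded correction term that lets each layer treat the motion of all layers above it as a matched disturbance of order $p$. Finally, a degree argument in the spirit of Brockett [14] shows that some hardening is unavoidable and that our controller has exactly that amount.

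In summary, for barriers with compact superlevel sets, the contributions are: i) an exponential lower bound for every tuning of the recursion in [1] on a benchmark chain; ii) under Assumption 1 below, an OD-ISSf-CBF for a ball constraint with the worst-case optimal growth exponent $2p-1$; iii) for a prescribed disturbance bound, matching worst-case bounds on the magnitude, local gain, and peak input of safeguarding controllers (Definition 2).

## II. Background

**Notation:** Write $\langle v\rangle=(1+\|v\|^2)^{1/2}$ and $s_+=\max(s,0)$. A function $h$ is *proper* if it is continuously differentiable and $h(x)\to-\infty$ as $\|x\|\to\infty$. Its safe set is $\mathcal S=\{h\ge0\}$. Positive constants $c,C$ may change from line to line.

**Optimal-Decay ISSf-CBFs:** Consider the system
$$\dot x=f(x)+g(x)u+w(x)d. \tag{1}$$

**Definition 1** ([1, Def. 4]). A proper $h$ is an *OD-ISSf-CBF* for (1) if there are an extended class $\mathcal K$ function $\alpha$ and constants $\theta_d,\varepsilon>0$ such that, for all $x$,
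$$\sup_{u,\ \omega\ge\theta_d}\{L_fh+L_gh\,u+\omega\alpha(h)\}>\tfrac1\varepsilon\|L_wh\|^2. \tag{2}$$

The quadratic program (QP) of [1] selects the pair $(u,\omega)$ nearest to $(k_d(x),\theta_d)$, in a weighted norm, that satisfies the nonstrict form of this inequality. Here $k_d$ is a nominal controller. If $\alpha$ is unbounded below, then by [1, Thm. 1] the QP renders
$$\mathcal S_\delta=\{x:\ \alpha(h(x))\ge-\varepsilon\delta^2/(2\theta_d)\} \tag{3}$$
forward invariant whenever $\|d\|_\infty\le\delta$. Our lower bounds apply to the following two classes of controllers.

**Definition 2.** A locally Lipschitz controller $u=k(x)$ is *certified* by a proper $h$ if, for some $\alpha,\theta_d,\varepsilon$ as above,
$$L_fh+L_gh\,k\ge-\theta_d\alpha(h)+\tfrac1\varepsilon\|L_wh\|^2\quad\text{on }\{h\le0\}. \tag{4}$$
For $\delta>0$, it is *$\delta$-safeguarding* if some proper $h$ satisfies $\dot h>0$ for all $\|d\|\le\delta$ and all $x$ outside a compact set.

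The QP controller satisfies (4), since $\omega\ge\theta_d$ and $\alpha(h)\le0$ on $\{h\le0\}$. Every certified controller is $\delta$-safeguarding for small $\delta$, since (4) gives $\dot h\ge-\theta_d\alpha(h)-\varepsilon\|d\|^2/4$ on that set.

**Strict-Feedback Systems:** We study the $N$-layer systems of [1, Sec. IV-A]:
$$\dot x_i=f_i(\bar x_i)+g_i(\bar x_i)x_{i+1}+w_i(\bar x_i)d,\qquad 1\le i\le N. \tag{5}$$
Here $x_i\in\mathbb R^{n_i}$, $\bar x_i=(x_1,\dots,x_i)$, $x_{N+1}=u$, and the data are smooth. The constraint is $\|x_1\|\le1$. Put $\rho_i=\langle\bar x_i\rangle$ and $\rho_0=1$, and let $\partial_j$ denote the derivative with respect to $x_j$. Throughout, $p\ge2$ is real.

**Assumption 1.** Each $g_i$ has a smooth right inverse $g_i^\dagger(\bar x_i)$, and
$$\|f_i\|+\|w_i\|\le C\rho_i^p,\qquad \|g_i\|+\|g_i^\dagger\|+\rho_i\|\nabla g_i^\dagger\|\le C.$$

The conditions on $g_i$ hold, for example, for constant matrices of full row rank. All lower bounds will be proved for one member of this class, the *benchmark*
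$$\dot x_i=x_{i+1}+\rho_i^p\,d_i,\qquad x_i\in\mathbb R,\quad d\in\mathbb R^N. \tag{6}$$

**Measures of Cost:** We associate three quantities with a controller $k$ and the ball $\|x\|\le R$.

- The *magnitude* $M_k(R)$ is the supremum of $\|k\|$ on the ball.
- The *local gain* $G_k(R)$ is the Lipschitz constant of $k$ on the ball.
- The *peak input* $U_k(R,\delta)$ is the supremum of $\|k(x(t))\|$ over $t\ge0$, initial states in the ball, and $\|d\|_\infty\le\delta$.

The *growth exponent* of $k$ is $\operatorname{gr}(k)=\limsup_{R\to\infty}\log M_k(R)/\log R$.

## III. The Cost of Recursive Barriers

Applying [1, Thm. 2] repeatedly produces the barrier
$$h(x)=h_1(x_1)-\sum_{i=1}^{N-1}\frac{1}{2\mu_i}\|x_{i+1}-k_i(\bar x_i)\|^2. \tag{7}$$
In this section, we show that no choice of $h_1$, $k_i$, or $\mu_i$ keeps the growth exponent of the resulting controller from increasing exponentially with $N$. For the benchmark, (4) implies
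$$\sum_{j<N}\partial_jh\,x_{j+1}+\partial_Nh\,k\ \ge\ \frac1\varepsilon\sum_{j\le N}\rho_j^{2p}(\partial_jh)^2\quad\text{on }\{h\le0\}. \tag{8}$$
We start with a bound that holds for barriers of any form.

**Lemma 1.** *If $h$ is proper and (8) holds, then $\operatorname{gr}(k)\ge2p-1$.*

*Proof.* Otherwise $|k|\le C\rho_N^s$ for some $0\le s<2p-1$. Follow the solution of $\dot x_j=x_{j+1}$ for $j<N$ and $\dot x_N=\rho_N^s$, starting at the origin. Wherever $h\le0$, (8) and completion of the square give
$$\dot h\ge\partial_Nh\,(\rho_N^s-k)+\tfrac1\varepsilon\rho_N^{2p}(\partial_Nh)^2\ge-C\rho_N^{2s-2p}\ge-C\langle x_N\rangle^{s-2p}\,\dot x_N.$$
Since $s-2p<-1$, the last expression has a finite integral, so $h$ is bounded below along the solution. By properness, the solution is bounded and exists for all time. This contradicts $\dot x_N\ge1$. ∎

**Theorem 1.** *Consider the benchmark (6). Let $k=k_N$ be certified by a proper $h$ of the form (7), where $h_1,k_1,\dots,k_{N-1}$ are continuously differentiable and $\mu_i>0$. Then*
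$$\operatorname{gr}(k_i)\ge3\operatorname{gr}(k_{i-1})+2p-2,\qquad 2\le i\le N. \tag{9}$$
*Consequently, $\operatorname{gr}(k)\ge3^{N-1}(3p-2)-p+1$. If $h_1=1-x_1^2$, then $\operatorname{gr}(k)\ge3^Np-p+1$.*

*Proof.* Let $h_i(\bar x_i)$ be (7) with only the first $i-1$ squares retained. Complete any $\bar x_i$ to a full state by setting $x_{j+1}=k_j(\bar x_j)$ for $i\le j<N$. At this state, $h=h_i$ and $\nabla h=(\nabla h_i,0)$. Thus $h_i$ is proper, and $(h_i,k_i)$ satisfies (8) for the $i$-layer benchmark. Lemma 1 gives $\operatorname{gr}(k_i)\ge2p-1$ for every $i$.

Fix $i\ge2$. We may assume that $\operatorname{gr}(k_i)$ is finite. Take $D>\operatorname{gr}(k_i)$ and set $V=1+\max h_1-h_i$. Then
$$V\ge1+\frac{(x_i-k_{i-1})^2}{2\mu_{i-1}},\qquad |\partial_iV|\le CV^{1/2}. \tag{10}$$
On $\{h_i\le0\}$, inequality (8) yields
$$\frac1\varepsilon\sum_{j\le i}\rho_j^{2p}(\partial_jV)^2\le\rho_i\sum_{j<i}|\partial_jV|+CV^{1/2}\rho_i^D.$$
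By Young's inequality, the first term on the right is at most half the left side plus $C\rho_i^2$. Since $D>2$ and $V\ge1$, we obtain $\rho_j^p|\partial_jV|\le CV^{1/4}\rho_i^{D/2}$, that is,
$$|\partial_j(V^{3/4})|\le C\rho_i^{D/2}\rho_j^{-p}. \tag{11}$$
After increasing $C$, this also holds on the compact set $\{h_i\ge0\}$.

Join the origin to $(\bar x_{i-1},0)$ by changing $x_1$, then $x_2$, and so on. On the $j$th segment, $\rho_i=\rho_j$. This common value lies between the absolute value of the moving coordinate and $\langle\bar x_{i-1}\rangle$. Because $D/2-p>-1/2$, integration of (11) gives
$$V(\bar x_{i-1},0)^{3/4}\le C\langle\bar x_{i-1}\rangle^{D/2-p+1}.$$
By (10), the left side is at least $c|k_{i-1}|^{3/2}$. Hence $3\operatorname{gr}(k_{i-1})\le D-2p+2$. Letting $D$ decrease to $\operatorname{gr}(k_i)$ proves (9).

By (9), $\operatorname{gr}(k_i)+p-1$ at least triples at each step, and it is at least $3p-2$ when $i=1$. If $h_1=1-x_1^2$, then (8) gives $|k_1|\ge\frac2\varepsilon|x_1|\rho_1^{2p}$ for $|x_1|\ge1$, so the starting value is at least $3p$. ∎

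**Remark 1.** For even $p$ and $h_1=1-x_1^2$, the bound is attained by standard nonlinear damping [5]. Take $k_1=-x_1\rho_1^{2p}$ and, with $z_i=x_i-k_{i-1}$,
$$k_i=\sum_{j<i}\partial_jk_{i-1}\,x_{j+1}+\mu_{i-1}\partial_{i-1}h_{i-1}-z_i\big(1+\|L_wz_i\|^2\big).$$
The left side of (4) then equals $2x_1^2\rho_1^{2p}+\sum_{i\ge2}z_i^2(1+\|L_wz_i\|^2)/\mu_{i-1}$, which is at least $c(1-h)+c\|L_wh\|^2$. Each $k_i$ is a polynomial of degree at most $3\deg k_{i-1}+2p-2$. •

## IV. Backstepping with Depth-Independent Growth

We now show that the bound of Lemma 1 is attained at every depth. The reason is that superlinear feedback amplifies itself. Under a velocity of size $K\rho_i^q$ in a fixed direction, with $q\ge2$, the state $x_i$ covers any distance in time $O(\rho_{i-1}^{1-q}/K)$. It can therefore reach a distant target quickly without an input proportional to that distance. Most of the time is spent where $\|x_i\|$ is at most of order $\rho_{i-1}$, so the barrier must register progress through that region.

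### A. The Controller and the Barrier

Fix $q\in[p,2p-1]$. In each dimension, fix a smooth map $\operatorname{sat}$ with $\operatorname{sat}(\zeta)=\zeta/\|\zeta\|$ for $\|\zeta\|\ge1/4$. Given gains $K_i\ge1$, set $k_0=0$ and
$$\zeta_i=\frac{x_i-k_{i-1}}{\rho_{i-1}^q},\qquad \tau_i=g_i^\dagger\operatorname{sat}(\zeta_i),\qquad k_i=-K_i\rho_i^q\,\tau_i. \tag{12}$$
The controller is the smooth function $u=k_N(x)$. Accordingly, we put $\zeta_{N+1}=0$. The next lemma supplies the correction term for the barrier.

**Lemma 2.** *There is a smooth function $\sigma(\nu,y)$ of a unit vector $\nu\in\mathbb R^n$ and a vector $y\in\mathbb R^n$ such that $|\sigma|\le1/8$, $\|\partial_\nu\sigma\|\le C$, and*
$$\|\partial_y\sigma\|\le C\langle y\rangle^{-1},\qquad \partial_y\sigma\,\nu\ge c\big(\|\partial_y\sigma\|+\langle y\rangle^{-2}\big).$$

*Proof.* Let $\vartheta$ be smooth, odd, and nondecreasing, with $\vartheta(t)=t$ on $[0,1/4]$ and $\vartheta=1/2$ on $[1/2,\infty)$. Define
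$$\sigma=\tfrac18\vartheta(t)\big(2-\langle y\rangle^{-1}\big),\qquad t=\nu^\top y/\langle y\rangle.$$
The bounds on $\sigma$ and $\partial_\nu\sigma$ are immediate. Put $b=\vartheta'(t)\langle y\rangle^{-1}+\langle y\rangle^{-2}$. Differentiation gives $\|\partial_y\sigma\|\le Cb\le C\langle y\rangle^{-1}$ and
$$8\,\partial_y\sigma\,\nu=\frac{\vartheta'(t)(2-\langle y\rangle^{-1})(1-t^2)}{\langle y\rangle}+\frac{t\,\vartheta(t)}{\langle y\rangle^2}.$$
The first term is at least $\frac34\vartheta'(t)\langle y\rangle^{-1}$, and the second is nonnegative. If $|t|\le1/4$, then $\vartheta'(t)=1$. Otherwise $t\,\vartheta(t)\ge1/16$. In both cases the sum is at least $b/16$. ∎

Where $\zeta_i\ne0$, let $\nu_i=\zeta_i/\|\zeta_i\|$ and define
$$s_1=\|x_1\|,\qquad s_i=\|\zeta_i\|+\sigma(\nu_i,\ x_i/\rho_{i-1})\quad(i\ge2).$$
Set $s_i=0$ where $\zeta_i=0$. Our barrier is
$$h=\log\frac2P,\qquad P=\prod_{i=1}^N\big(1+(2s_i-1)_+^2\big). \tag{13}$$

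The $i$th factor equals one when $\|\zeta_i\|\le3/8$, so $h$ has a locally Lipschitz gradient. A bound on $P$ bounds every $\zeta_i$, and hence $x_1,\dots,x_N$ in turn. Thus $h$ is proper. Moreover, $P\ge1+(2\|x_1\|-1)_+^2$, with equality when $\zeta_2=\dots=\zeta_N=0$. The safe set $\mathcal S=\{P\le2\}$ therefore projects exactly onto the constraint set $\{\|x_1\|\le1\}$.

### B. Safety Guarantees

The gains will be chosen in order, so we track how constants depend on them. Until the gains are fixed, $c,C$ are independent of all gains. Constants $c_i,C_i$ may depend on $K_1,\dots,K_{i-1}$ and on the parameter $\Lambda$ in Theorem 2, but not on $K_i,\dots,K_N$.

Put $a_i=1+\rho_i/\rho_{i-1}^q$. We have $\zeta_1=x_1$ and, for $i\ge2$, $\zeta_i=x_i/\rho_{i-1}^q+K_{i-1}\tau_{i-1}$ with $\tau_{i-1}$ bounded under Assumption 1. Hence
$$c_ia_i\le\langle\zeta_i\rangle\le C_ia_i,\qquad \tfrac12a_i\rho_{i-1}\le\rho_i\le a_i\rho_{i-1}^q. \tag{14}$$
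In particular, the $i$th factor of $P$ lies between $c_ia_i^2$ and $C_ia_i^2$.

The following lemma is the main step. It shows that all upper layers together affect $s_i$ no more than a disturbance of order $\rho_i^p$ entering layer $i$.

**Lemma 3.** *Let Assumption 1 hold and $u=k_N$. Wherever $s_i\ge1/2$, the quantity $m_i=\partial_is_i\,\nu_i$ satisfies*
$$c\big(\rho_{i-1}^{-q}+\rho_{i-1}\rho_i^{-2}\big)\le m_i\le Ca_i/\rho_i, \tag{15}$$
$$\dot s_i\le m_i\Big[\big(C\|\zeta_{i+1}\|-K_i\big)\rho_i^q+C_i(1+\|d\|)\rho_i^p\Big]. \tag{16}$$

*Proof.* At such states, $\|\zeta_i\|\ge3/8$ and $\operatorname{sat}(\zeta_i)=\nu_i$. For $i\ge2$,
$$\partial_is_i=\rho_{i-1}^{-q}\Big(\nu_i^\top+\frac{\partial_\nu\sigma\,(I-\nu_i\nu_i^\top)}{\|\zeta_i\|}\Big)+\frac{\partial_y\sigma}{\rho_{i-1}},$$
so $m_i=\rho_{i-1}^{-q}+\partial_y\sigma\,\nu_i/\rho_{i-1}$. Since $\langle x_i/\rho_{i-1}\rangle=\rho_i/\rho_{i-1}$, Lemma 2 gives (15) and $\|\partial_is_i\|\le Cm_i$. For $i=1$, both statements hold with $m_1=1$.

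By (12), $g_ix_{i+1}=\rho_i^q(-K_i\nu_i+g_i\zeta_{i+1})$. Therefore $\partial_is_i\,\dot x_i$ obeys a bound of the form (16).

It remains to estimate $\partial_js_i\,\dot x_j$ for $j<i$. We claim that
$$\|\partial_j\zeta_i\|\le C_ia_i/\rho_j,\qquad \|\partial_j\tau_i\|\le C_i/\rho_j\qquad(j\le i)$$
at every state. The first bound is immediate for $j=i$. For $j<i$, it follows by differentiating $\zeta_i=x_i/\rho_{i-1}^q+K_{i-1}\tau_{i-1}$ and using the second bound for layer $i-1$. The second bound follows from the first, Assumption 1, (14), and $\|\nabla\operatorname{sat}(\zeta)\|\le C/\langle\zeta\rangle$. The claim thus holds by induction on $i$.

Together with Lemma 2, the claim gives $\|\partial_js_i\|\le C_ia_i/\rho_j$. Since $p\ge2$, the dynamics give
$$\|\dot x_j\|/\rho_j\le C(1+\|d\|)\big(\rho_{i-1}^{p-1}+\rho_i/\rho_{i-1}\big),\qquad j<i.$$
It therefore suffices to prove
$$\Big(1+\frac{\rho_i}{\rho_{i-1}^q}\Big)\Big(\rho_{i-1}^{p-1}+\frac{\rho_i}{\rho_{i-1}}\Big)\le Cm_i\rho_i^p. \tag{17}$$
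Let $A=\rho_i^p/\rho_{i-1}^q$ and $B=\rho_{i-1}\rho_i^{p-2}$. By (15), $m_i\rho_i^p\ge c(A+B)$. Expand the left side of (17). The two terms containing $\rho_i/\rho_{i-1}^q$ are each at most $A$, and $\rho_{i-1}^{p-1}\le B$. Finally, $q\le2p-1$ gives
$$\sqrt{AB}=\rho_i^{p-1}\rho_{i-1}^{-(q-1)/2}\ge(\rho_i/\rho_{i-1})^{p-1}\ge\rho_i/\rho_{i-1}.$$
This proves (17). ∎

With this estimate, we can state the main result on the controller (12).

**Theorem 2.** *Let Assumption 1 hold, $q\in[p,2p-1]$, and $\Lambda>0$. There are gains $K_1,\dots,K_N$ such that $k=k_N$ and the barrier (13) satisfy the following on $\{h\le0\}$.*

*(i) If $q=p$, then $\dot h\ge\Lambda$ for all $\|d\|\le\Lambda$.*

*(ii) If $q>p$ and $r=(q-1)/(q-p)$, then for all $d$,*
$$\dot h\ge\Lambda P^{(q-1)/2}-\|d\|^r/\Lambda. \tag{18}$$

*Moreover, for all $R\ge1$,*
$$M_k(R)\le CR^q,\qquad G_k(R)\le CR^{\,q-q^{1-N}},\qquad U_k(R,\delta)\le C_\delta R^{\,q^N}. \tag{19}$$
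*The constants may depend on the gains. The last bound holds for $\delta\le\Lambda$ in case (i) and for every $\delta$ in case (ii).*

In case (i), $\mathcal S$ itself is forward invariant for $\|d\|_\infty\le\Lambda$. In case (ii), $\{P\le\ell\}$ is forward invariant for $\|d\|_\infty\le\delta$ whenever $\ell\ge2$ and $\Lambda^2\ell^{(q-1)/2}\ge\delta^r$. One controller then provides ISSf for disturbances of every size.

*Proof.* Let $\phi(s)=\log(1+(2s-1)_+^2)$, so that $h=\log2-\sum_i\phi(s_i)$. Define $s_*\in(1/2,1]$ by $\phi(s_*)=(\log2)/N$. We have $0\le\phi'(s)\le C/\langle s\rangle$, and $\phi'(s)\ge c/s$ for $s\ge s_*$. Put
$$E_i=\phi'(s_i)\,m_i\,\rho_i^q,$$
with $E_i=0$ where $s_i\le1/2$. We first show that
$$E_i\le C_i\rho_i^{q-1},\qquad s_i\ge s_*\ \Longrightarrow\ E_i\ge c_i(a_i\rho_{i-1})^{q-1}. \tag{20}$$
The upper bound follows from (14) and (15). For the lower bound, we have $E_i\ge c_im_i\rho_i^q/a_i$, and there are two cases.

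- If $\rho_i\le\rho_{i-1}^q$, then $a_i\le2$ and $m_i\rho_i^q\ge c\rho_{i-1}\rho_i^{q-2}\ge c\rho_{i-1}^{q-1}$.
- If $\rho_i>\rho_{i-1}^q$, then $a_i\le2\rho_i/\rho_{i-1}^q$, so $m_i\rho_i^q/a_i\ge c\rho_i^{q-1}\ge c(a_i\rho_{i-1})^{q-1}$.

Next we bound the coupling between consecutive layers. If $\|\zeta_{i+1}\|\le2$, then $E_i\|\zeta_{i+1}\|\le2E_i$. Otherwise $s_{i+1}\ge s_*$, and (14), (20), and $q\ge2$ give
$$E_i\|\zeta_{i+1}\|\le C_{i+1}\rho_i^{q-1}a_{i+1}\le C_{i+1}E_{i+1}.$$
Multiplying (16) by $\phi'(s_i)$ and summing therefore yields
$$\dot h\ge\sum_i\big(K_i-C_i-C_i\|d\|\rho_i^{p-q}\big)E_i. \tag{21}$$

In case (i), the disturbance term is absorbed into $C_i$ because $\|d\|\le\Lambda$. In case (ii), (20) gives $E_i^{1/r}\le C_i\rho_i^{q-p}$. Since $r\ge2$, Young's inequality gives
$$C_i\|d\|\rho_i^{p-q}E_i\le C_i\|d\|E_i^{1-1/r}\le\frac{\|d\|^r}{N\Lambda}+C_iE_i.$$
In both cases, it is now enough to arrange that
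$$\sum_i(K_i-C_i)E_i\ge\Lambda P^{(q-1)/2}\quad\text{on }\{h\le0\}. \tag{22}$$

If $h\le0$, then $s_l\ge s_*$ for some $l$. Take the largest such $l$. The factors of $P$ with index above $l$ have product at most $2$. By (14),
$$P^{1/2}\le C_l\prod_{j\le l}a_j\le C_l\,a_l\prod_{j<l}\frac{2\rho_j}{\rho_{j-1}}\le C_l\,a_l\rho_{l-1}.$$
Hence $E_l\ge c_lP^{(q-1)/2}$ by (20). Choose $K_i\ge1+C_i+\Lambda/c_i$ successively for $i=1,\dots,N$, which is possible because the right side depends only on earlier gains. This proves (22), and with it (i) and (ii).

The gains are now fixed, and we turn to (19). The magnitude bound is immediate from (12).

For the local gain, we show by induction that $\|\nabla\tau_i\|\le C\rho_i^{-\beta_i}$, where $\beta_i=q^{1-i}$. This is clear for $i=1$. For $i\ge2$,
$$\nabla\zeta_i=\rho_{i-1}^{-q}\nabla x_i-q(\zeta_i-K_{i-1}\tau_{i-1})\frac{\nabla\rho_{i-1}}{\rho_{i-1}}+K_{i-1}\nabla\tau_{i-1}.$$
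Both $\nabla\operatorname{sat}(\zeta)$ and $\nabla\operatorname{sat}(\zeta)\zeta$ have norm at most $C/\langle\zeta\rangle$, the latter because it vanishes for $\|\zeta\|\ge1/4$. Consequently,
$$\|\nabla\tau_i\|\le C\rho_i^{-1}+Ca_i^{-1}\rho_{i-1}^{-\beta_{i-1}}.$$
By (14), $\rho_i^{\beta_i}\le a_i\rho_{i-1}^{\beta_{i-1}}$, which completes the induction. It follows that $\|\nabla k\|\le C\rho_N^{q-\beta_N}$.

For the peak input, (14) gives $P\le C\rho_N^2$ and
$$\rho_N\le\prod_ja_j^{\,q^{N-j}}\le CP^{\,q^{N-1}/2}.$$
By (i) or (ii), $P$ is nonincreasing whenever it exceeds a threshold that depends only on $\delta$, $q$, $p$, and $\Lambda$. Thus $P\le C_\delta R^2$ along every trajectory starting in the ball of radius $R$. Hence $\|k\|\le C\rho_N^q\le C_\delta R^{q^N}$ along these trajectories. ∎

At $q=2p-1$, the disturbance enters (18) quadratically, and we recover the framework of [1].

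**Theorem 3.** *Let Assumption 1 hold, $q=2p-1$, and $\alpha(s)=2(1-e^{-s})$. For any $\theta_d,\varepsilon>0$, there are gains for which (13) is an OD-ISSf-CBF for (5) and certifies a smooth controller with $M_k(R)\le CR^{2p-1}$ for $R\ge1$. The inflated sets (3) satisfy*
$$\mathcal S_\delta\subset\big\{x:\ \|x_1\|^2\le1+\varepsilon\delta^2/(2\theta_d)\big\}. \tag{23}$$
*On the benchmark (6), no proper function certifies a controller with a smaller growth exponent.*

*Proof.* Apply Theorem 2 with $\Lambda=\max(\theta_d,4/\varepsilon)$. Here $r=2$ and $(q-1)/2\ge1$. Substituting $d=-\frac\Lambda2L_wh^\top$ into (18) gives
$$L_fh+L_gh\,k\ge\Lambda P+\tfrac\Lambda4\|L_wh\|^2\quad\text{on }\{h\le0\}.$$
Since $\alpha(h)=2-P$, this implies (4) with strict inequality. On $\{h>0\}$, the supremum in (2) is infinite. Hence $h$ is an OD-ISSf-CBF.

On $\mathcal S_\delta$ we have $P\le2+\varepsilon\delta^2/(2\theta_d)$, while $P\ge1+\|x_1\|^2$ whenever $\|x_1\|\ge1$. This proves (23). The final claim is Lemma 1. ∎

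The guarantee (23) is the one that (7) provides with $h_1=1-\|x_1\|^2$ and $\alpha(s)=s$. The growth bound also passes to the QP. Indeed, $(k_N,\theta_d)$ is feasible on $\{h\le0\}$, so the QP input satisfies $\|u-k_d\|\le\|k_N-k_d\|$ there. Its growth exponent is therefore at most $2p-1$ whenever that of $k_d$ is.

### C. Optimality

We now drop the quadratic margin in (4) and allow any safeguarding controller. The three orders in (19), with $q=p$, cannot be improved.

**Theorem 4.** *Let $k$ be $\delta$-safeguarding for the benchmark (6), for some $\delta>0$. Then there is $c>0$ such that, for all sufficiently large $R$,*
$$M_k(R)\ge cR^p,\qquad G_k(R)\ge cR^{\,p-p^{1-N}},\qquad U_k(R,\delta)\ge cR^{\,p^N}.$$
*For each $\delta>0$, one smooth $\delta$-safeguarding controller attains all three orders.*

We use the following classical fact [15]. If $V:\mathbb R^N\to\mathbb R$ is continuously differentiable, tends to $+\infty$ at infinity, and has no critical points outside a compact set, then $\nabla V$ has Brouwer degree one on every sufficiently large ball.

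*Proof.* The last claim is Theorem 2(i) with $\Lambda=\delta$. For the lower bounds, let $h$ be as in Definition 2 and put $\kappa=\delta/\sqrt N$. For $\lambda\in[0,\kappa]$ and $t\in\mathbb R$, define a state $\gamma_\lambda(t)$ recursively by
$$x_1=t,\qquad x_{j+1}=\lambda\rho_j^p\quad(j<N).$$
Suppose that $|k|\le\kappa\rho_N^p$ at this state. Then $d=(-\lambda,\dots,-\lambda,-k/\rho_N^p)$ has norm at most $\delta$ and makes $\dot x=0$, so $\dot h=0$. This is impossible outside a compact set. Hence there is $t_0>0$ such that
$$|k(\gamma_\lambda(t))|>\kappa\langle\gamma_\lambda(t)\rangle^p\qquad(|t|\ge t_0,\ 0\le\lambda\le\kappa). \tag{24}$$
This proves the magnitude bound. It also shows that $k(\gamma_\lambda(t))$ has constant sign on each of the connected parameter sets $\{t\ge t_0\}$ and $\{t\le-t_0\}$.

We claim that these two signs differ. Let $F=(x_2,\dots,x_N,k)$ be the undisturbed closed-loop field. On large spheres, $\nabla h\,F>0$, so the straight-line homotopy from $F$ to $\nabla h^\top$ does not vanish. Applying the fact above to $-h$ shows that $F$ has degree $(-1)^N$ on large balls.

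If both signs were equal to $\eta\in\{\pm1\}$, then $F+(0,\dots,0,\eta b)$ would have no zero on a large sphere for any $b\ge0$. For large $b$, it would have no zero in the enclosed ball either. The degree of $F$ would then be zero, a contradiction.

The states $\gamma_\kappa(t)$ and $\gamma_\kappa(-t)$ differ only in their first coordinate. Their common norm $R$ is continuous in $t$ and satisfies $R\ge ct^{p^{N-1}}$ for $t\ge1$. By (24) and the change of sign,
$$G_k(R)\ge\frac{2\kappa R^p}{2t}\ge cR^{\,p-p^{1-N}}$$
for all large $R$.

For the peak input, start at $(R,0,\dots,0)$ and apply $d_j=\kappa x_j/\langle x_j\rangle$. The trajectory is bounded, because $\{h\ge-\ell\}$ is compact and forward invariant for all large $\ell$. Let $X_j=\sup_{t\ge0}|x_j(t)|$ for $j\le N+1$.

Suppose that $X_j>1$ and $X_{j+1}<\frac\kappa2X_j^p$ for some $j\le N$. At some time, we then have $|x_j|>1$ and $\frac\kappa2|x_j|^p>X_{j+1}$. While these inequalities hold,
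$$\tfrac{d}{dt}|x_j|\ge\tfrac{\kappa}{\sqrt2}|x_j|^p-X_{j+1}\ge\kappa\big(\tfrac1{\sqrt2}-\tfrac12\big).$$
They therefore persist, and $x_j$ is unbounded, a contradiction. Thus $X_j>1$ implies $X_{j+1}\ge\frac\kappa2X_j^p$. Since $X_1\ge R$, iteration gives $X_{N+1}\ge cR^{p^N}$ for large $R$. ∎

For $N=1$, the disturbance is matched and the optimal local gain exponent is $p-1$. Further layers raise it by exactly $1-p^{1-N}$. Some hardening is therefore intrinsic to unmatched disturbances, but it amounts to less than one power of the state at any depth.

## V. Examples

**Quadratic Benchmark:** For (6) with $p=2$, the preceding theorems give the exponents below. The first two rows are lower bounds, and the first is attained by Remark 1. The remaining rows are exact optimal values.

| Exponent | $N=1$ | $N=2$ | $N=3$ | $N=4$ | $N=5$ |
|---|---|---|---|---|---|
| Growth, barrier (7) with $h_1=1-x_1^2$ | 5 | 17 | 53 | 161 | 485 |
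| Growth, barrier (7) with any proper $h_1$ | 3 | 11 | 35 | 107 | 323 |
| Growth, certified controllers | 3 | 3 | 3 | 3 | 3 |
| Growth, $\delta$-safeguarding controllers | 2 | 2 | 2 | 2 | 2 |
| Local gain, $\delta$-safeguarding controllers | 1 | 3/2 | 7/4 | 15/8 | 31/16 |
| Peak input, $\delta$-safeguarding controllers | 2 | 4 | 8 | 16 | 32 |

The last row shows that a slowly growing feedback law does not remove large transients. Those are imposed by the plant, and (12) with $q=p$ attains their least possible order.

**Point Mass with Actuator Lags:** Let $x_i\in\mathbb R^3$ and consider
$$\dot x_1=x_2+d_1,\qquad \dot x_2=x_3+\langle x_2\rangle^2d_2,\qquad \dot x_i=-x_i+x_{i+1}\quad(3\le i\le N).$$
This system has an unknown drift velocity, an uncertain force that grows quadratically with speed, and $N-2$ actuator lags. Assumption 1 holds with $p=2$. Theorem 3 gives an OD-ISSf-CBF for the constraint $\|x_1\|\le1$ whose controller grows at most cubically, whatever the number of lags.

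## VI. Conclusions

For strict-feedback systems satisfying Assumption 1 with $p\ge2$ and a ball constraint, we determined how far the controller growth in ISSf backstepping can be reduced. In the worst case, proper barriers of the recursive form used in [1] force an exponent of order $3^N$, whereas the best proper OD-ISSf-CBF needs exactly $2p-1$. For a prescribed disturbance bound, one nested-saturation controller attains the worst-case optimal orders of magnitude, local gain, and peak input among safeguarding controllers.

These results concern exponents. The gains and multiplicative constants depend on $N$ and have not been optimized. For $N\ge2$, the least local gain exponent among certified controllers on the benchmark remains open. Lemma 1 and Theorems 2 and 3 place it between $2p-2$ and $2p-1-(2p-1)^{1-N}$.
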